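\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Mult}{Mult}

\begin{document}
\title{\bf Dimension-Free Robust Training from One Number per Gradient via\\ \underline{P}robed \underline{M}edian \underline{D}escent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block coordinate geometric median descent (Acharya et al., 2021) seeks to make SGD robust by aggregating a small block of each gradient and keeping a memory. We show that if the block is a learned direction, size one is enough. Our algorithm sees each stochastic gradient through a single inner product. When a fraction $\psi<1/2$ of the gradients is corrupted and the clean covariance has operator norm $\sigma^2$, it estimates the true gradient within $O(\sigma\sqrt{\psi/(1-2\psi)})$. This error is independent of the dimension and is optimal even for algorithms that read whole gradients. The memory is nearly linear, and up to logarithms the number of gradients is what such measurements require without corruption. A second version stores a constant number of vectors. A third tolerates an adversary who watches its state and corrupts every mini-batch anew. Learning the direction is necessary: with $k$ directions per gradient chosen in advance, polynomially many gradients leave an error of order $\psi\sigma\sqrt{d/k}$, up to logarithms.
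\end{abstract}

\section{Introduction}
We study the minimization of a smooth, possibly non-convex finite sum
\begin{equation}\label{eq:sum}
\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].
\end{equation}
SGD draws samples at random and steps against the average of their gradients. One corrupted gradient can move this average anywhere. Under \textbf{gross corruption}, an adversary inspects the gradients and replaces a fraction $\psi$ of them by arbitrary vectors. One wants an estimate of $\nabla f$ that stays accurate for every $\psi<1/2$ and costs little more than the average.

\paragraph{Robust SGD on a Block.}
The geometric median (\textsc{Gm}) has breakdown point $1/2$ but is expensive in high dimensions. Acharya et al.\ \cite{bgmd} proposed \textsc{BGmD}, which applies \textsc{Gm} to $k\ll d$ selected coordinates and keeps the rest in a memory vector. They asked for selection rules that use more of the structure of the gradients. Behind their proposal lies a basic question: \emph{how much of each gradient does a robust method need to see?}

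The difficulty is accuracy. Let the clean gradients have mean $\mu$ and covariance at most $\sigma^2I$. Even on all $d$ coordinates, \textsc{Gm} can err by order $\psi\sigma\sqrt d$ \cite{lrv}. The optimal error is of order $\sigma\sqrt{\psi/(1-2\psi)}$, and the efficient estimators that attain it, for small $\psi$ \cite{dkk,dhl,dkpp} or for all $\psi$ \cite{css}, examine whole vectors. From one number per gradient we cannot even compute its norm. We can estimate $\ip{p}{\mu}$ by a median for any unit vector $p$, but a random $p$ carries only a $1/\sqrt d$ fraction of the signal, and the corruption can hide that much.

\paragraph{Overview of the Algorithm (\textsc{PmD}).}
Probed Median Descent (Algorithm~\ref{alg:main}) improves an estimate $m$ of $\mu$ by one-dimensional median steps. Its \emph{memory} is a positive semidefinite matrix $M$ of bounded trace, which gives a centered and rescaled gradient $y$ the weight $e^{-y^\top My/2}$. We train $M$ until the weighted second moment is small in every direction. If $m$ is far from $\mu$, this can only happen when $M$ suppresses the \emph{clean} gradients. Then $M$ contains a direction with constant correlation to $\mu-m$, and this direction is the next block.

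The weights are never computed. Since
\[
\E_{u\sim\gN(0,M)}\cos\ip{u}{y}=e^{-y^\top My/2},
\]
a single random measurement applies, in expectation, every outlier test stored in $M$.

\begin{algorithm}[t]
\caption{Probed Median Descent (\textsc{PmD}): one gradient estimate}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} accuracy $\Delta$. Here $K=2^{24}$, and $\med(p)$ is a median of fresh measurements along $p$.
\STATE $m\gets(\med(e_1),\dots,\med(e_d))$, \quad $R\gets\sqrt d\,\Delta$
\WHILE{$R>\Delta$}
\STATE Obtain candidate unit vectors from a memory mechanism run on $y=(g-m)/R$
\STATE Choose the candidate $p$ with the largest $|a_p|$, where $a_p=\med(p)-\ip{p}{m}$
\STATE $m\gets m+a_p\,p$ (if there is a candidate), \quad $R\gets R\sqrt{1-1/(8K)}$
\ENDWHILE
\STATE \textbf{Return:} $\tilde g=m$
\end{algorithmic}
\end{algorithm}

\paragraph{Contributions.}
\begin{itemize}
\item One linear measurement per gradient gives the optimal error for every $\psi<1/2$. With isotropic noise, $k$ measurements per gradient and $\psi\le0.49$, the algorithm uses $\tO(d^2/(k\psi))$ gradients. This is optimal up to logarithms for every $1\le k\le d$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).
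\item With polynomially many gradients, the same error is attained with a constant number of stored vectors. The memory is a $d\times3$ matrix, and the proof uses the transience of Brownian motion in $\R^3$. Another version handles corruption that changes with every mini-batch.
\item The error must grow with $d/k$ if the directions are chosen in advance, or if the adversary sees a direction before corrupting the gradient that it measures (Theorem~\ref{thm:lower}).
\item Training from one directional derivative per sample reaches the optimal error floor, at the rate known for uncorrupted zeroth-order SGD up to logarithms (Theorem~\ref{thm:nc}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Cost of one gradient estimate for a small constant $\psi$ and covariance at most $\sigma^2I$.}
\vspace{1mm}
\begin{tabular}{@{}lccccc@{}}
\toprule
Method & Numbers read per gradient & Gradients & Memory & Error & Breakdown\\
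\midrule
\textsc{Gm} on a batch & $d$ & $N$ & $O(Nd)$ & $\Theta(\sigma\sqrt d)$ & $1/2$\\
\cite{css} & $d$ & $\tO(d)$ & $\mathrm{poly}(d)$ & $O(\sigma)$ & $1/2$\\
\cite{dkpp} & $d$ & $\tO(d^2)$ & $\tO(d)$ & $O(\sigma)$ & $\Omega(1)$\\
\textsc{PmD}, mechanism A & $\mathbf 1$ & $\tO(d^2)$ & $\tO(d)$ & $O(\sigma)$ & $1/2$\\
\textsc{PmD}, mechanism B & $\mathbf 1$ & $\tO(d^4)$ & $O(d)$ & $O(\sigma)$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Efficient Robust Aggregation.}
Dimension-free error is usually obtained by spectral filtering \cite{dkk}. Dong, Hopkins and Li \cite{dhl} filter in nearly linear time by sketching outlier scores and repeatedly shrinking the spectral norm. The closest result to ours is the streaming filter of Diakonikolas, Kane, Pensia and Pittas \cite{dkpp}. In the static model below, for small $\psi$, it attains error $O(\sigma\sqrt\psi)$ with $\tO(d)$ memory from $\tO(d^2/\psi)$ \emph{complete} samples. We need the same number of samples and read one number from each. From these works we borrow sketched scores, shrinking in stages, and fresh samples for each matrix product. Improving a center by descent follows \cite{cfb}, and averaging in buckets is standard \cite{khj}.

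\paragraph{Connection to Compressed Measurements.}
Covariance estimation from a few random projections per clean sample is studied in \cite{aks}, and robust mean estimation with missing coordinates in \cite{hr}. Random sketches have recently been used to make Byzantine-robust aggregation cheaper \cite{zuo,sab}. None of these works learns its measurements from earlier ones.

\paragraph{Connection to Fourier Features.}
The cosine identity above underlies random Fourier features \cite{rr}, and we differentiate it by Gaussian smoothing \cite{ns}. Bahmani \cite{bah} uses the empirical characteristic function of complete samples for robust mean estimation. We also use the noisy power method \cite{hp} and online gradient descent \cite{zin}.

\begin{remark}
We do not use the theorems of \textup{\cite{bgmd}}, and our memory does not store residuals. Averaging residuals, as in Algorithm 1 of the June 2021 version, is unsafe. Take $d=2$, $k=1$, step size $\gamma$, and a batch of $b\ge3$ gradients, all zero except for one corrupted gradient $(a,a)$. The median is zero, but $\gamma a/b$ enters the memory. If the next batch consists of zero gradients, every row then equals the memory, and the iterate moves by $\gamma a/b$. This is unbounded in $a$.
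\end{remark}

\section{Preliminaries}
Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants, and arithmetic on real numbers is exact. For a failure probability $\delta$ we set $\ell=\lceil C\log(2d/\delta)\rceil$ with $C$ large, and $\tO$ hides powers of $\ell$. We fix $0<\psi<1/2$ and write $\zeta=1-2\psi$.

\begin{assumption}[\textbf{Stochastic Oracle}]\label{as:noise}
At each iterate $x$, the clean gradient has a law $D$ with mean $\mu=\nabla f(x)$ and covariance $\Sigma$, where $\|\Sigma\|\le\sigma^2$ and $\tr\Sigma\le\tau^2$. The parameters $\psi,\sigma,\tau$ are known, and $0<\sigma^2\le\tau^2\le d\sigma^2$.
\end{assumption}

\begin{definition}[\textbf{Probes}]
To measure a fresh gradient $g$ with block size $k$, the algorithm submits $U\in\R^{d\times k}$ and receives only $U^\top g$. It cannot ask for the same gradient again. For $k=1$ the answer is one directional derivative.
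\end{definition}

\begin{definition}[\textbf{Corruption Models}]
Under \textbf{static corruption}, the adversary chooses at each iterate, knowing the whole past, a law $P$ with $d_{\rm TV}(P,D)\le\psi$. The gradients at that iterate are independent draws from $P$.

Under \textbf{dynamic corruption}, independent draws from $D$ arrive in mini-batches of any size $b_0\ge1/\psi$. The adversary sees each clean batch and the current state of the algorithm, and replaces up to $\psi b_0$ gradients. The algorithm then tosses its coins for that batch.
\end{definition}

Static corruption includes gross corruption of \eqref{eq:sum}: replace any $\psi n$ of the $n$ gradients after inspecting them all, and let $P$ be uniform on the result. Dynamic corruption is the per-batch model of \cite{bgmd}.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
$\nabla f$ is $L$-Lipschitz and $R_0:=f(x_0)-\inf f<\infty$.
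\end{assumption}
\begin{assumption}[\textbf{Polyak-\L{}ojasiewicz Condition}]\label{as:pl}
$\|\nabla f(x)\|^2\ge2\mu_{\rm PL}(f(x)-\inf f)$ for all $x$, where $0<\mu_{\rm PL}\le L$.
\end{assumption}

\section{Probed Median Descent (\textsc{PmD})}
Fix an accuracy $\Delta\ge2^{17}\sigma\sqrt{\psi/\zeta}$, and recall that $K=2^{24}$.

\paragraph{Buckets.}
We apply each probe to $b=\lceil128K\sigma^2/(\zeta\Delta^2)\rceil$ gradients and average the answers. This measures the mean of the bucket, which we call a \emph{draw}. If $b\ge2$, then $b\le256K\sigma^2/(\zeta\Delta^2)\le1/(4\psi)$, so $\zeta\ge3/4$. Thus $b=O(1+\sigma^2/\Delta^2)$ always. Under dynamic corruption we take one uniformly random bucket from each batch.

In this section and the proofs of its lemmas, $g$ is a draw, and $D$ and $P$ are its clean and actual laws given the past. The covariance of $D$ is $\Sigma/b$, and
\begin{equation}\label{eq:tv}
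d_{\rm TV}(P,D)\le b\psi\le\max\{\psi,1/4\}\le1/2-\zeta/4 .
\end{equation}
Let $\med(p)$ be the median of $\ip{p}{g}$ over $\lceil32\ell/\zeta^2\rceil$ fresh draws.

\paragraph{Block Selection Strategy.}
Given $m$ and $R\ge\Delta$, put $y=(g-m)/R$ and $\bar y=(\mu-m)/R$. A measurement of $g$ yields the same measurement of $y$. Under $D$,
\begin{equation}\label{eq:norm}
\mathrm{Cov}(y)\preceq\frac{I}{128K},\qquad \E\|y-\bar y\|^2\le r:=1+\frac{\tau^2}{bR^2}\le2d .
\end{equation}
Set $s^2=1/(13r)$. For $M\succeq0$ define
\[
w_M(y)=\exp\Big(-\frac{s^2\|y\|^2+y^\top My}{2}\Big),\qquad A(M)=\E_P\big[w_M(y)\,yy^\top\big].
\]
The matrix $A(M)$ decreases as $M$ increases, and
\begin{equation}\label{eq:sup}
w_M(y)\|y\|^2\le 2/(es^2)\le10r\quad\text{for all }y .
\end{equation}

\begin{lemma}[\textbf{The Memory Contains a Good Block}]\label{lem:cert}
Suppose $1/2\le\|\bar y\|\le1$, and let $v=\bar y/\|\bar y\|$. Let $M=\sum_i\lambda_ip_ip_i^\top$ with unit vectors $p_i$, $\lambda_i\ge0$ and $\tr M\le K$. If $v^\top A(M)v\le2^{-11}$, then $|\ip{p_i}{\bar y}|\ge K^{-1/2}$ for some $i$.
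\end{lemma}

We call such a $p_i$ a \emph{good block}. To make $A(M)$ small we need to multiply it by vectors. Let $h_B$ be the triangle wave of period $4B$ that equals $t$ on $[-B,B]$ and $2B-t$ on $[B,3B]$. Let $\omega$ take the value $\pi j/2$ with probability $8/(\pi j)^2$, for all integers $j\equiv1\pmod4$.

The routine $\Mult(M,q,B,S)$ takes $S$ draws and measures each with $k$ independent probes
\[
u=sz+z'+\omega q/B,\qquad z\sim\gN(0,I),\quad z'\sim\gN(0,M).
\]
It returns the average of the $Sk$ vectors $-(B/s)\cos(\ip{u}{y})\,z$.

\begin{lemma}[\textbf{Products from Probes}]\label{lem:mult}
Under static corruption, the output $V$ of $\Mult(M,q,B,S)$ has mean $A(M)q+\beta$, where
\[
\|\beta\|\le2\|q\|\;\E_P\big[w_M(y)\|y\|^2\,\mathbf 1\{|\ip{q}{y}|>B\}\big].
\]
For each fixed unit vector $p$, with probability at least $1-4e^{-\ell}$,
\[
|\ip{p}{V-\E V}|\le CB\Big(\sqrt{(r/k+\|A(M)\|)\,\ell/S}+\sqrt r\,\ell/S\Big).
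\]
\end{lemma}

\paragraph{The Memory Mechanism.}
We give three ways to train $M$.

\emph{Mechanism A (few gradients).} Start from $M=0$. Let $\Lambda$ run through the powers of two from the smallest one above $10r$ down to $2^{-10}$, and each time replace $M$ by the output of Algorithm~\ref{alg:halve}. The matrix $M$ is stored as a sum of rank-one terms, whose directions are the candidates.

\begin{algorithm}[t]
\caption{Halving the weighted second moment}\label{alg:halve}
\begin{algorithmic}
\STATE \textbf{Input:} $M_{-1}=M$ and $\Lambda\ge\|A(M)\|$
\STATE $J=\lceil4\ln(2d)\rceil$, \quad $\eta=120/(J\Lambda)$, \quad $\kappa=\lceil C\ell\rceil$, \quad $S=\lceil C\ell^5d(1+r/k)\rceil$
\FOR{$j=0,\dots,J-1$}
\STATE Run $\kappa$ independent chains, each with fresh draws and fresh Gaussian vectors:
\STATE \quad $q_0\sim\gN(0,I/d)$, \quad $q_{i+1}=q_i+\Lambda^{-1}\Mult(M_i,q_i,B_i,S)+\gN\big(0,\tfrac{t_i}{10d}I\big)$ for $0\le i<j$
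\STATE $\hat Q_j\gets$ the average of $q_jq_j^\top$ over these chains, \quad $t_j\gets\tr\hat Q_j$
\STATE $M_j\gets M_{j-1}+\eta\hat Q_j/t_j$, \quad $B_j\gets6\ell\sqrt{t_j/\eta}$
\ENDFOR
\STATE \textbf{Return:} $M_{J-1}$
\end{algorithmic}
\end{algorithm}

\emph{Mechanism B (three memory vectors).} Keep $M=ZZ^\top$ with $Z\in\R^{d\times3}$, starting from $Z=0$. Put $B=\sqrt{26r\ell}$, $S=\lceil Cdr^2\ell^2\rceil$ and $T'=\lceil2^{20}B^2\rceil$. One step does the following.
\begin{enumerate}
\item From a uniform unit vector $p_0$, compute $V_j=\Mult(ZZ^\top,p_j,B,S)$ and $p_{j+1}=V_j/\|V_j\|$ for $0\le j<\ell$. Let $p$ be the $p_j$ with the largest $\ip{p_j}{V_j}$.
\item Set $Z\gets Z+p\,G^\top/B$ with a fresh $G\sim\gN(0,I_3)$.
\end{enumerate}
Stop after a uniformly random number of steps in $\{0,\dots,T'-1\}$. The candidates are the directions of the nonzero columns of $Z$. Repeat the whole run $\ell$ times.

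\emph{Mechanism C (dynamic corruption).} Put $T'=\lceil2^{38}d^2r^2\rceil$ and $\eta=K/(32dr\sqrt{T'})$. Start from $M=0$. In each step, probe one draw with $u=sz+z'$, where $z,z'$ are as above, and set
\[
M\gets\Pi\big(M+\eta s^{-2}\cos(\ip{u}{y})\,(I-zz^\top)\big).
\]
Here $\Pi$ is the Frobenius projection onto $\{M\succeq0:\tr M\le K\}$. Stop after a uniformly random number of steps in $\{0,\dots,T'-1\}$. The candidates are an eigenbasis of $M$. Repeat the whole run $\ell$ times.

\begin{lemma}[\textbf{Training the Memory}]\label{lem:mem}
Suppose $1/2\le\|\bar y\|\le1$. With probability at least $1-e^{-\ell/3}$ the candidates include a good block, for mechanisms A and B under static corruption and for mechanism C under dynamic corruption. The mechanisms use $O(\ell^9d(1+r/k))$, $O(\ell^5dr^3)$ and $O(\ell d^2r^2)$ draws, respectively.
\end{lemma}

\section{Computational Complexity Analysis}
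Our main result bounds the cost of one gradient estimate.

\begin{theorem}[\textbf{Block Size One Suffices}]\label{thm:main}
Under Assumption~\ref{as:noise}, let $\Delta\ge2^{17}\sigma\sqrt{\psi/(1-2\psi)}$. Algorithm~\ref{alg:main} returns $\tilde g$ with $\|\tilde g-\mu\|\le\Delta$ with probability at least $1-\delta$ in each of the following settings.
\begin{enumerate}
\item[(a)] Static corruption, any block size $1\le k\le d$, mechanism A. The number of gradients is
\[
N=O\Big(\ell^{10}d\Big(\frac{\sigma^2+\tau^2/k}{\Delta^2}+\frac1{\zeta^2}\Big)\Big).
\]
The algorithm stores $O(\ell^3+k)$ vectors and spends $O(\ell^3d)$ operations per measurement.
\item[(b)] Static corruption, $k=1$, mechanism B. The algorithm stores $O(1)$ vectors, spends $O(d)$ operations per gradient, and uses $\tO(d^4(1+\sigma^2/\Delta^2)+d/\zeta^2)$ gradients.
\item[(c)] Dynamic corruption, $k=1$, mechanism C. The algorithm stores $O(d)$ vectors and uses $\tO(d^4+d/\zeta^2)$ mini-batches.
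\end{enumerate}
In each case a further $O(\ell/\zeta^2)$ scalars are stored to compute medians.
\end{theorem}

\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
Consider any randomized algorithm that measures $N\ge2$ gradients with block size $k$. In each case below, there is an instance satisfying Assumption~\ref{as:noise} on which the stated bound holds with probability at least $2/5$.
\begin{enumerate}
\item[(a)] Under static corruption, $\|\tilde g-\mu\|^2\ge\max\big\{\frac{2\psi\sigma^2}{1-2\psi},\ \frac{d\tau^2}{18kN}\big\}$.
\item[(b)] If the probes do not depend on earlier answers, then under static corruption
\[
\|\tilde g-\mu\|^2\ge\frac{c\,\psi^2\tau^2}{(k+\log N)\log N}.
\]
\item[(c)] If the adversary may choose $P$ after seeing the current probe, then $\|\tilde g-\mu\|^2\ge\frac{c\,\psi^2\tau^2}{k+\log N}$.
\end{enumerate}
\end{theorem}

Part (a) is standard; see \cite{css} for its first term. It shows that the range of $\Delta$ in Theorem~\ref{thm:main} is optimal up to a constant. It also shows that $N$ in Theorem~\ref{thm:main}(a) is optimal up to logarithms when $k\le\tau^2/\sigma^2$ and $\Delta=O(\zeta\tau/\sqrt k)$.

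Part (b) shows that learning the block gives an exponential saving. For constant $\psi$, $k=1$ and $\tau^2=d\sigma^2$, error $O(\sigma)$ takes $\tO(d^2)$ gradients with learned probes and $e^{\Omega(\sqrt d)}$ without. The proof matches characteristic functions on an interval, as in lower bounds for deconvolution \cite{fan}. Part (c) is in the spirit of the manipulation attacks of \cite{csu}.

\section{Convergence Guarantees of \textsc{PmD}}
We train by $x_{t+1}=x_t-\tilde g_t/L$ for $T$ steps. Each $\tilde g_t$ is computed as in Theorem~\ref{thm:main}, with failure probability $\delta/T$.

\begin{theorem}[\textbf{Smooth Non-convex}]\label{thm:nc}
Under Assumptions~\ref{as:noise} and~\ref{as:smooth}, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{2LR_0}{T}+\Delta^2 .
\]
In particular, under static corruption and for $\epsilon^2\le LR_0$, this average is at most $\epsilon^2+O(\psi\sigma^2/\zeta)$ after $\tO\big(LR_0\,d\,(\tau^2\epsilon^{-4}+\zeta^{-2}\epsilon^{-2})\big)$ samples, with one directional derivative per sample.
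\end{theorem}

\begin{theorem}[\textbf{Non-convex under PLC}]\label{thm:pl}
If Assumption~\ref{as:pl} also holds, then with probability at least $1-\delta$,
\[
f(x_T)-\inf f\le(1-\mu_{\rm PL}/L)^TR_0+\Delta^2/(2\mu_{\rm PL}).
\]
\end{theorem}

For fixed $\psi$, the sample bound in Theorem~\ref{thm:nc} is, up to logarithms, that of Ghadimi and Lan \cite{gl} for zeroth-order SGD without corruption. The floor $\psi\sigma^2/\zeta$ is unavoidable (Appendix~\ref{app:opt}).

\subsection{Proof Outline}
A median step along a good block shrinks $\|m-\mu\|$ by a constant factor, so the work lies in Lemma~\ref{lem:mem}. Mechanism C is online gradient descent on the convex function $M\mapsto\E_Pw_M(y)$. In mechanism B, the image $Z^\top y$ of every gradient performs a Gaussian walk in $\R^3$. Such a walk spends bounded expected time near the origin, however its speed is controlled. This bounds the time average of $\|A(M)\|$.

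Mechanism A faces a conflict. The noise of $\Mult$ is proportional to $B$, so a nearly optimal sample size needs a small $B$. But $\Mult$ is linear only on points with $|\ip{q}{y}|\le B$. We therefore add independent copies of each power iterate to the memory \emph{before} multiplying that iterate, which suppresses the points where linearity would fail. The matrix now changes during the power iteration. It only decreases, however, and the next lemma shows that this is enough.

\begin{lemma}[\textbf{Decreasing Products}]\label{lem:prod}
If $H_0\succeq\dots\succeq H_{J-1}\succ0$, then $\|H_{J-1}\cdots H_0\|\ge\|H_{J-1}\|^J$.
\end{lemma}

\section{Conclusion}
A small block and a memory, the two ingredients proposed in \cite{bgmd}, suffice for robust training with optimal error. The block can have size one, provided that the memory is used to choose what is measured.

\section{Limitation}
The three parts of Theorem~\ref{thm:main} use different mechanisms. We do not know whether the sample size of (a) can be combined with the memory of (b) or the adversary of (c). The constants and logarithmic factors are large, rounding errors are not analyzed, and we report no experiments. The guarantees cover corrupted data and gradients. By Theorem~\ref{thm:lower}(c), they cannot extend to workers who see a probe and then lie.

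\clearpage
\appendix
\begin{center}\textbf{\Large Missing Proofs of \textsc{PmD}}\end{center}

\section{Useful Facts}
\begin{fact}\label{f:id}
The Fourier series of the triangle wave reads $h_B(t)=B\,\E\sin(\omega t/B)$. Also $|h_B(t)|\le\min\{|t|,B\}$. For $z\sim\gN(0,I)$, differentiating the Gaussian characteristic function gives
\[
\E\big[z\,e^{\mathrm is\ip{z}{y}}\big]=\mathrm is\,y\,e^{-s^2\|y\|^2/2},\qquad
\E\big[(I-zz^\top)e^{\mathrm is\ip{z}{y}}\big]=s^2yy^\top e^{-s^2\|y\|^2/2}.
\]
\end{fact}

\begin{fact}[\textbf{Concentration}, \cite{ver}]\label{f:conc}
Let $\bar X$ be the average of $S$ independent real variables.
\begin{enumerate}
\item[(i)] If each is bounded in absolute value by the absolute value of a standard normal, then $|\bar X-\E\bar X|\le C\sqrt{\ell/S}$ except with probability $2e^{-\ell}$.
\item[(ii)] If each is bounded by $a$ and has variance at most $\nu^2$, then $|\bar X-\E\bar X|\le C(\nu\sqrt{\ell/S}+a\ell/S)$ except with probability $2e^{-\ell}$.
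\item[(iii)] The root mean square of $\kappa$ independent standard normals lies in $[0.85,1.3]$ except with probability $2e^{-c\kappa}$.
\item[(iv)] Let $v$ be a uniform unit vector, and let $U$ have $k$ orthonormal columns. Then $\|U^\top v\|^2\le C(k+t)/d$ except with probability $e^{-t}$. Also $|v_1|\ge1/(10\sqrt d)$ with probability at least $0.9$.
\end{enumerate}
\end{fact}

\section{Proof of Lemma \ref{lem:cert}}
Suppose that $\bar y^\top M\bar y\le1$, and write $\xi=y-\bar y$. By \eqref{eq:norm} and Markov's inequality, the event
\[
\|\xi\|^2\le12r,\qquad \xi^\top M\xi\le1,\qquad|\ip{v}{\xi}|\le1/4
\]
has probability at least $1-\frac1{12}-\frac1{128}-\frac1{8K}\ge\frac34$ under $D$. By \eqref{eq:tv} it has probability at least $1/4$ under $P$. On this event $\|y\|^2\le26r$ and $y^\top My\le4$, so $w_M(y)\ge e^{-3}$. Also $\ip{v}{y}\ge1/4$. Hence $v^\top A(M)v\ge e^{-3}/64>2^{-11}$, a contradiction.

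Thus $\sum_i\lambda_i\ip{p_i}{\bar y}^2>1$. Since $\sum_i\lambda_i\le K$, the claim follows. \qed

\section{Proof of Lemma \ref{lem:mult}}
Fix $y$. By independence of $z,z',\omega$ and Fact~\ref{f:id},
\[
\E[z\cos\ip{u}{y}]=\mathrm{Re}\big(\mathrm is\,y\,w_M(y)\,\E e^{\mathrm i\omega\ip{q}{y}/B}\big)=-\frac sB\,w_M(y)\,h_B(\ip{q}{y})\,y .
\]
So $\E V=\E_P[w_M(y)h_B(\ip{q}{y})y]$. The bound on $\beta$ follows from $|h_B(t)-t|\le2|t|\,\mathbf 1\{|t|>B\}$.

Condition on the $S$ draws. The $Sk$ terms of $\ip{p}{V}$ are then independent, and each is at most $(B/s)|\ip{p}{z}|$ in absolute value. By Fact~\ref{f:conc}(i), $\ip{p}{V}$ is within $CB\sqrt{r\ell/(Sk)}$ of its conditional mean except with probability $2e^{-\ell}$. The conditional mean is an average of $S$ independent copies of $w_M(y)h_B(\ip{q}{y})\ip{p}{y}$. This variable is bounded by $B/s$. Its second moment is at most $B^2\|A(M)\|$, because $w_M^2\le w_M$. Fact~\ref{f:conc}(ii) completes the proof. \qed

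\section{Proof of Lemma \ref{lem:prod}}
Write $\rho_H(p)=p^\top Hp/\|p\|^2$. For $H\succ0$, Cauchy--Schwarz gives $\|Hp\|\ge\rho_H(p)\|p\|$. It also shows that the sequence $p^\top H^ip$ is log-convex in $i$, so $\rho_H(Hp)\ge\rho_H(p)$.

Let $p_J$ be a unit top eigenvector of $H_{J-1}$, and put $p_j=H_jp_{j+1}$. For $1\le j\le J-1$,
\[
\rho_{H_{j-1}}(p_j)\ge\rho_{H_j}(p_j)\ge\rho_{H_j}(p_{j+1}).
\]
Hence $\rho_{H_j}(p_{j+1})\ge\|H_{J-1}\|$ for all $j$, and $\|p_0\|\ge\|H_{J-1}\|^J$. Finally, $p_0=(H_{J-1}\cdots H_0)^\top p_J$. \qed

\section{Proof of Lemma \ref{lem:mem}}
\subsection*{Mechanism A}
We claim that if $\|A(M)\|\le\Lambda$ and $\Lambda\ge2^{-10}$, then Algorithm~\ref{alg:halve} achieves $\|A(M_{J-1})\|\le\Lambda/2$ except with probability $\mathrm{poly}(\ell)e^{-\ell/2}$.

The claim implies the lemma. The first stage is valid by \eqref{eq:sup}. Each stage adds $J\eta=120/\Lambda$ to the trace. So at the end $\tr M\le2^{18}\le K$ and $\|A(M)\|\le2^{-11}$, and Lemma~\ref{lem:cert} applies. There are $O(\ell)$ stages. Each makes at most $J^2\kappa=O(\ell^3)$ calls of $S$ draws, and adds $J\kappa=O(\ell^2)$ rank-one terms.

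To prove the claim, write $w_j=w_{M_j}$, $A_j=A(M_j)$ and $H_j=I+A_j/\Lambda$. Then $\Lambda I\succeq A_0\succeq\dots\succeq A_{J-1}$. Define
\[
Q_0=\frac Id,\qquad Q_{j+1}=H_jQ_jH_j+\frac{t_j}{10d}I,\qquad \theta_j=\frac{\Lambda}{20\sqrt J}\sqrt{\frac{t_j}{10d}} .
\]
We analyze a \emph{repaired} run: whenever a call $\Mult(M_i,q_i,B_i,S)$ has bias $\|\beta\|>\theta_i$, we subtract $\beta$ from its output. If no repair occurs, this run coincides with the real one.

\paragraph{Step 1: the chains are nearly Gaussian.}
We have $\theta_i/B_i\ge\sqrt\Lambda/(35\ell J\sqrt d)$, $J\le\ell$ and $r\le2d$. So, by the choice of $S$, the deviation bound of Lemma~\ref{lem:mult} is at most $\theta_i$, whatever $q_i$ is. Write a repaired step as
\[
q_{i+1}=H_iq_i+\varepsilon_i+\gN\big(0,\tfrac{t_i}{10d}I\big).
\]
For any vector $a$ fixed before the call, $|\ip{a}{\varepsilon_i}|\le2\theta_i\|a\|/\Lambda$ except with probability $4e^{-\ell}$.

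Condition on the history before a chain starts. This fixes all the $H_i$ and $t_i$ that the chain uses. Each of its iterates has the form
\[
q_j=\gamma_j+\sum_{i<j}W_{ij}\varepsilon_i,\qquad W_{ij}=H_{j-1}\cdots H_{i+1},
\]
where $\gamma_j\sim\gN(0,Q_j)$ collects $q_0$ and the added Gaussian vectors. Fix $y\in\R^d$. Except with probability $4Je^{-\ell}$,
\[
|\ip{y}{q_j-\gamma_j}|\le\frac1{10\sqrt J}\sum_{i<j}\sqrt{\frac{t_i}{10d}}\,\|W_{ij}^\top y\|\le\frac1{10}\sqrt{y^\top Q_jy}.
\]
The last step uses Cauchy--Schwarz and $Q_j\succeq\sum_{i<j}\frac{t_i}{10d}W_{ij}W_{ij}^\top$.

Call $y$ \emph{typical} if, for all $j<J$ and every iterate $q_j$ of every chain in the run,
\begin{equation}\label{eq:typ}
\tfrac12\,y^\top Q_jy\le y^\top\hat Q_jy\le2\,y^\top Q_jy,\qquad \ip{y}{q_j}^2\le9\ell\,y^\top Q_jy .
\end{equation}
By the previous display, Fact~\ref{f:conc}(iii) and the Gaussian tail bound, a fixed $y$ is atypical with probability at most $\mathrm{poly}(\ell)e^{-\ell}$. Let $\mathcal E$ be the event that $e_1,\dots,e_d$ are typical and that the atypical $y$ have mass at most $e^{-\ell/2}$ under $P$. By Fubini's theorem and Markov's inequality, $\mathcal E$ fails with probability at most $\mathrm{poly}(\ell)e^{-\ell/2}$.

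Assume $\mathcal E$ from now on. Summing \eqref{eq:typ} over the basis gives
\begin{equation}\label{eq:tr}
\tfrac12\tr Q_j\le t_j\le2\tr Q_j,\qquad\|q_j\|^2\le18\ell\,t_j .
\end{equation}

\paragraph{Step 2: no repair occurs.}
Consider a call on $q_i$, and a typical $y$ with $|\ip{q_i}{y}|>B_i$. By \eqref{eq:typ}, $y^\top\hat Q_iy\ge B_i^2/(18\ell)=2\ell t_i/\eta$. Hence $y^\top M_iy\ge2\ell$, and $w_i(y)\|y\|^2\le10re^{-\ell}$ by \eqref{eq:sup} with $M=0$. For atypical $y$ we use \eqref{eq:sup} directly. Lemma~\ref{lem:mult} and \eqref{eq:tr} give
\[
\|\beta\|\le2\sqrt{18\ell t_i}\cdot10r\,(e^{-\ell}+e^{-\ell/2})\le\theta_i ,
\]
since $\ell\ge C\log(2d)$.

\paragraph{Step 3: the trace grows slowly.}
Let $a_j(y)=\eta\,y^\top\hat Q_jy/(2t_j)$, so that $w_{j-1}=w_je^{a_j}\ge w_j+w_ja_j$. Summing over $j$ gives $\sum_jw_ja_j\le1$. Taking expectations, $\sum_j\tr(A_j\hat Q_j)/t_j\le2/\eta$. Splitting into typical and atypical $y$ gives
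\[
\tr(A_jQ_j)\le2\tr(A_j\hat Q_j)+10re^{-\ell/2}\tr Q_j .
\]
With \eqref{eq:tr}, this yields $\sum_j\tr(A_jQ_j)/\tr Q_j\le8/\eta+10rJe^{-\ell/2}$. Since $H_j^2\preceq I+3A_j/\Lambda$,
\[
\tr Q_{j+1}\le\tr Q_j\Big(1+\frac{3\tr(A_jQ_j)}{\Lambda\tr Q_j}+\frac15\Big).
\]
As $\tr Q_0=1$ and $\eta\Lambda=120/J$, we obtain
\[
\ln\tr Q_J\le\frac J5+\frac{30rJe^{-\ell/2}}{\Lambda}+\frac J5\le\frac J2 .
\]

\paragraph{Step 4: conclusion.}
We have $Q_J\succeq WW^\top/d$ for $W=H_{J-1}\cdots H_0$. If $\|A_{J-1}\|>\Lambda/2$, Lemma~\ref{lem:prod} gives
\[
\ln\tr Q_J\ge2J\ln(3/2)-\ln d>J/2 .
\]
This contradicts Step 3 and proves the claim.

\subsection*{Mechanism B}
Put $\lambda=2^{-15}$ and $\iota=20re^{-\ell/2}$. If $\|y\|>B$, then $w_M(y)\|y\|^2\le e^{-s^2B^2/4}\cdot4/(es^2)\le\iota$.

\paragraph{The power iteration.}
Fix $Z$. Let $A=A(ZZ^\top)$, and let $v_1$ be a unit top eigenvector. Each call has bias at most $2\iota$, and $\|A\|\le10r$. Apply Lemma~\ref{lem:mult} to $v_1,e_1,\dots,e_d$, and apply Fact~\ref{f:conc}(iv). With probability at least $1/2$ we have $|\ip{p_0}{v_1}|\ge1/(10\sqrt d)$ and, for all $j<\ell$,
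\[
|\ip{v_1}{V_j-Ap_j}|\le\frac{\lambda}{100\sqrt d},\qquad\|V_j-Ap_j\|\le\frac\lambda{100}.
\]
Suppose that this holds and that $\|A\|\ge\lambda$. As long as $\|Ap_j\|\le\|A\|/2$, each iteration multiplies $|\ip{p_j}{v_1}|$ by at least $0.9/0.51>3/2$. This cannot happen $\ell$ times. So some $j<\ell$ has $p_j^\top Ap_j\ge\|Ap_j\|^2/\|A\|\ge\|A\|/4$. The selected vector then has $p^\top Ap\ge\|A\|/4-\lambda/50$. Since $p^\top Ap\ge0$ always, in all cases
\begin{equation}\label{eq:pow}
\E[p^\top Ap\mid Z]\ge(\|A\|-\lambda)/8 .
\end{equation}

\paragraph{The walk.}
For $\xi\in\R^3$ let
\[
F(t,\xi)=\E\,e^{-\|\xi+\sqrt t\,G\|^2/2}=(1+t)^{-3/2}e^{-\|\xi\|^2/(2+2t)},\qquad\Gamma(\xi)=\int_0^\infty F(t,\xi)\,dt .
\]
Then $0\le\Gamma\le2$. This is where three columns are needed: with two, the integral diverges. Since $\E F(t,\xi+\sqrt a\,G)=F(t+a,\xi)$,
\[
\Gamma(\xi)-\E\,\Gamma(\xi+\sqrt a\,G)=\int_0^aF(t,\xi)\,dt .
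\]
The right side is always nonnegative. For $a\le1$ it is at least $\frac a3e^{-\|\xi\|^2/2}$.

Let $\Psi(Z)=\E_P[e^{-s^2\|y\|^2/2}\,\Gamma(Z^\top y)]\in[0,2]$. A step adds $\ip{p}{y}G/B$ to $Z^\top y$. This corresponds to $a=\ip{p}{y}^2/B^2$, which is at most $1$ when $\|y\|\le B$. Given $Z$ and $p$, the expected decrease of $\Psi$ is therefore at least $(p^\top Ap-\iota)/(3B^2)$.

Sum over $T'$ steps and use \eqref{eq:pow}. At the random stopping time,
\[
\E\|A(ZZ^\top)\|\le\lambda+8\big(6B^2/T'+\iota\big)\le2^{-13},\qquad\E\tr(ZZ^\top)\le3(T'-1)/B^2\le3\cdot2^{20}.
\]
By Markov's inequality, with probability at least $1/2$ both $\|A(ZZ^\top)\|\le2^{-11}$ and $\tr(ZZ^\top)\le K$. Lemma~\ref{lem:cert} then gives a good block. All $\ell$ runs fail with probability at most $2^{-\ell}$. They use at most $\ell^2T'S=O(\ell^5dr^3)$ draws.

\subsection*{Mechanism C}
Let $M_t$ be the memory after $t$ steps. Let $A_t$ be $A(M_t)$, computed with the conditional law of the next draw. Given the past, that draw is independent of its probe. By Fact~\ref{f:id}, the matrix $\hat A_t=s^{-2}\cos(\ip{u}{y})(I-zz^\top)$ has conditional mean $A_t$. Also $\E\|\hat A_t\|_F^2\le(d^2+d)/s^4\le(32dr)^2$.

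Let $M^*=Kvv^\top$ with $v=\bar y/\|\bar y\|$. Projection does not increase the distance to $M^*$, so
\[
\|M_{t+1}-M^*\|_F^2\le\|M_t-M^*\|_F^2-2\eta\tr\big(\hat A_t(M^*-M_t)\big)+\eta^2\|\hat A_t\|_F^2 .
\]
Taking expectations and summing gives $\sum_{t<T'}\E\tr(A_t(M^*-M_t))\le32Kdr\sqrt{T'}$. Moreover $\tr(A_tM_t)\le\sup_{a\ge0}ae^{-a/2}<1$. At the random stopping time, therefore,
\[
\E\,v^\top A_tv\le1/K+32dr/\sqrt{T'}\le2^{-13}.
\]
With probability at least $3/4$ we have $v^\top A_tv\le2^{-11}$. Every conditional law satisfies \eqref{eq:tv}, so Lemma~\ref{lem:cert} gives a good block. All $\ell$ runs fail with probability at most $4^{-\ell}$. \qed

\section{Proof of Theorem \ref{thm:main}}
Let $\nu=\Delta/(4\sqrt K)$, and let $p$ be a unit vector. By Chebyshev's inequality, the choice of $b$ and \eqref{eq:tv}, a draw $g$ satisfies $|\ip{p}{g-\mu}|>\nu$ with conditional probability at most
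\[
\zeta/8+(1/2-\zeta/4)=1/2-\zeta/8 .
\]
By the Azuma--Hoeffding inequality, $|\med(p)-\ip{p}{\mu}|\le\nu$ except with probability $e^{-\ell}$.

The algorithm has $O(\ell)$ iterations and computes $\mathrm{poly}(d,\ell)$ medians. So, with probability at least $1-\delta$, all medians are this accurate and Lemma~\ref{lem:mem} succeeds whenever its hypothesis holds.

On this event we show that $\|m-\mu\|\le R$ throughout. Initially $\|m-\mu\|\le\sqrt d\,\nu\le R$. A step along $p$ leads to a point $m'$ with
\[
\|m'-\mu\|^2\le\|m-\mu\|^2-\ip{p}{\mu-m}^2+\nu^2,\qquad\nu\le R/(4\sqrt K).
\]
If $\|m-\mu\|<R/2$, the right side is below $(1-\frac1{8K})R^2$. Otherwise some candidate $p'$ has $|\ip{p'}{\mu-m}|\ge R/\sqrt K$. The chosen candidate then has $|\ip{p}{\mu-m}|\ge R/\sqrt K-2\nu\ge R/(2\sqrt K)$, and
\[
\|m'-\mu\|^2\le\Big(1-\frac1{4K}+\frac1{16K}\Big)R^2\le\Big(1-\frac1{8K}\Big)R^2 .
\]
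At termination $\|\tilde g-\mu\|\le R\le\Delta$.

It remains to count. In (a), the memory mechanism uses $O(\ell^{10}d(1+r/k))$ draws in total, with $r\le1+\tau^2/(b\Delta^2)$. The medians use $O((d+\ell^4)\ell/\zeta^2)$ draws. Multiply by $b=O(1+\sigma^2/\Delta^2)$, and recall that $\zeta\ge3/4$ if $b\ge2$. This gives $N$. The memory has $O(\ell^3)$ rank-one terms, so $z'$ is sampled in $O(\ell^3d)$ operations.

The counts in (b) and (c) follow in the same way from $r\le2d$. In (b), the candidates and the power iterates are examined one at a time, and only the best so far is kept. Hence $O(1)$ vectors suffice. \qed

\section{Proof of Theorem \ref{thm:lower}}
We may assume that each probe has $k$ orthonormal columns. Put $s_0^2=\tau^2/d\le\sigma^2$.

\paragraph{Part (a).}
Let $D_\pm=(1-2\psi)\delta_0+2\psi\delta_{\pm ae_1}$ with $a^2=\sigma^2/(2\psi\zeta)$. Both laws have variance $\sigma^2$ and are within distance $\psi$ of $P=(D_++D_-)/2$. Their means are $\pm\sigma\sqrt{2\psi/\zeta}\,e_1$. For one of the two signs, the first bound holds with probability at least $1/2$.

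For the second bound take $P=D=\gN(\mu,s_0^2I)$ with the prior $\mu\sim\gN(0,\frac{\tau^2}{kN}I)$. Even for adaptive probes $U_t$, the posterior is Gaussian with precision $\frac{kN}{\tau^2}I+s_0^{-2}\sum_tU_tU_t^\top$. This matrix has trace $2dkN/\tau^2$, so at least $d/2$ of its eigenvalues are at most $4kN/\tau^2$. A ball has the largest Gaussian measure when it is centered at the mean. Hence $\|\tilde g-\mu\|^2$ stochastically dominates $\frac{\tau^2}{4kN}\chi^2_{\lceil d/2\rceil}$. The median of $\chi^2_j$ is at least $0.45j$, which gives the bound.

\paragraph{Part (b).}
Let $R>0$ and $\beta=\psi/(2R)$. The absolute values of the Fourier coefficients of $h_\beta$ sum to $\beta$, and this sum is submultiplicative. So for the odd periodic function $\sin(Rh_\beta(t))$ the sum is at most $\sinh(R\beta)\le\psi$. Thus
\[
\sin(Rt)=\sum_ja_j\sin(y_jt)\quad\text{for }|t|\le\beta,
\]
with real $y_j$, $a_j\ge0$ and $\sum_ja_j\le\psi$. Let $Y$ have law proportional to $\delta_R+\sum_ja_j\delta_{-y_j}$. Then $\Pr[Y=R]\ge1-\psi$. Moreover $Y$ and $-Y$ have the same characteristic function on $[-\beta,\beta]$.

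For a unit vector $v$, let $P_\pm$ be the law of $\pm Yv+\gN(0,s_0^2I)$. It is within distance $\psi$ of $D_\pm=\gN(\pm Rv,s_0^2I)$.

Fix a probe $U$ and let $\rho=\|U^\top v\|$. If $\rho=0$, the two answers have the same law. Otherwise their distance equals that between $\pm\rho Y/s_0+\gN(0,1)$, which is $\frac12\|\varpi*\phi\|_1$. Here $\phi$ is the standard normal density, and $\varpi$ is the difference of the laws of $\pm\rho Y/s_0$. The Fourier transform of $\varpi$ vanishes on $[-\Omega,\Omega]$, where $\Omega=\beta s_0/\rho$.

Let $\chi$ be the function with Fourier transform $\hat\chi(t)=\min\{e^{-t^2/2},e^{-\Omega^2/2}\}$. By Cauchy--Schwarz and Plancherel's theorem,
\[
\|\chi\|_1^2\le\pi\int(1+x^2)\chi(x)^2dx=\frac12\int\big(\hat\chi^2+(\hat\chi')^2\big)dt\le\frac{e^{-\Omega^2/2}}2\int(1+t^2)e^{-t^2/2}dt\le4e^{-\Omega^2/2}.
\]
The transforms of $\phi$ and $\chi$ agree outside $[-\Omega,\Omega]$, so $\varpi*\phi=\varpi*\chi$. The two answers are therefore within distance $\|\chi\|_1\le2e^{-\Omega^2/4}$.

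The probes do not depend on the data. By Fact~\ref{f:conc}(iv) and averaging, there is a $v$ such that, with probability at least $0.9$, all $N$ probes have $\rho^2\le C(k+\log N)/d$. Take
\[
R^2=\frac{c\,\psi^2\tau^2}{(k+\log N)\log N}
\]
with $c$ small. Then $2e^{-\Omega^2/4}\le1/(10N)$ for each such probe, so the two transcripts are within distance $1/5$. For one of the signs, the error is at least $R$ with probability at least $2/5$.

\paragraph{Part (c).}
Let $D=\gN(Rv,s_0^2I)$ for a uniform unit vector $v$. If $R\|U^\top v\|\le\psi s_0$, the adversary uses $P=\gN(R(I-UU^\top)v,s_0^2I)$, which is within distance $\psi$ of $D$. The answer is then $\gN(0,s_0^2I_k)$. Otherwise the adversary uses $P=D$.

Couple this run with one in which all answers are $\gN(0,s_0^2I_k)$. The latter run is independent of $v$. Take $R^2=c\psi^2\tau^2/(k+\log N)$. By Fact~\ref{f:conc}(iv), all its probes satisfy the condition above with probability at least $0.9$, and then the two runs agree. Its output has $\ip{\tilde g}{v}\le0$ with probability at least $1/2$. Hence, for some $v$, the error is at least $R$ with probability at least $2/5$. \qed

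\section{Proofs of Theorems \ref{thm:nc} and \ref{thm:pl}}\label{app:opt}
Apply Theorem~\ref{thm:main} at each iterate, conditionally on the past. With probability at least $1-\delta$, all $T$ estimates have error at most $\Delta$. By smoothness,
\begin{align*}
f(x_{t+1})&\le f(x_t)-\frac1L\ip{\nabla f(x_t)}{\tilde g_t}+\frac1{2L}\|\tilde g_t\|^2\\
&=f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2L}+\frac{\|\tilde g_t-\nabla f(x_t)\|^2}{2L}.
\end{align*}
Summing over $t$ gives the inequality in Theorem~\ref{thm:nc}. For the sample bound, use Theorem~\ref{thm:main}(a) with $k=1$, $\Delta^2=\epsilon^2/2+2^{34}\psi\sigma^2/\zeta$ and $T=\lceil4LR_0/\epsilon^2\rceil$.

Under Assumption~\ref{as:pl}, the same display gives
\[
f(x_{t+1})-\inf f\le(1-\mu_{\rm PL}/L)(f(x_t)-\inf f)+\Delta^2/(2L).
\]
Iterating proves Theorem~\ref{thm:pl}.

For the floor, take the losses $\frac L2\|x\|^2+\ip{g}{x}$ with $g\sim D_\pm$ from the proof of Theorem~\ref{thm:lower}(a). The two problems admit the same corrupted oracle. At every $x$, one of their two gradients has squared norm at least $2\psi\sigma^2/\zeta$. \qed

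\end{document}
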